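# Minimax rates for volatility clusters of diffusion processes with individual drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the constant diffusion coefficients that define clusters of diffusion processes. Each of $J=\lceil n^\gamma\rceil$ independent processes is observed with step $1/n$ on a fixed interval and has its own unknown Lipschitz drift. We assume separated clusters of comparable sizes and uniform bounds on the drifts and the initial moments. The minimax error is then $n^{-r(\gamma)+o(1)}$, where
$$r(\gamma)=\min\Bigl\{\frac{1+\gamma}{2},\ \frac{4(2+\gamma)}{9},\ \frac{3(3+\gamma)}{7},\ \frac{8(4+\gamma)}{19}\Bigr\}.$$
Hence the parametric rate $(nJ)^{-1/2}$ is attainable, up to a factor $n^{o(1)}$, if and only if $\gamma\le7$. Further transitions occur at $\gamma=25$ and $\gamma=53$, and nowhere else. If the drift is common within each cluster, as in the model of Kusano and Uchida, the parametric exponent is attainable for every $\gamma$.

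## 1 Introduction

Clustering pools time series that share a parameter, so that the parameter can be estimated more accurately than from one series. Pooling reduces variance but not bias. When every series also carries its own nuisance parameter, this leads to the incidental parameter problem of Neyman and Scott [15]. For finite-dimensional nuisance parameters in regular likelihood models, the bias can be corrected to any fixed order; see Bonhomme et al. [3] and the references there.

For a diffusion process observed at high frequency on a fixed interval, the drift is a nuisance parameter in the estimation of the diffusion coefficient. For one process it may be ignored (Genon-Catalot and Jacod [8]). Its effect matters in larger samples, where corrections are available for smooth parametric drifts (Kessler [11]). Delattre et al. [5] treated many processes with parametric random effects. Ella-Mintsa [7] and Ribordy [16] obtained minimax bounds for a nonparametric diffusion coefficient from independent paths with a common drift, under conditions relating the sampling step to the number of paths.

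Clustering of diffusion processes was studied by De Gregorio and Iacus [4] and Delattre et al. [6]. Recently, Kusano and Uchida [12] clustered a fixed number $J$ of processes by their constant diffusion coefficients, with unknown Lipschitz drifts. They proved that a quasi-likelihood method recovers the number of clusters and the labels, and estimates the coefficients at the parametric rate. In their Remark 1, a common drift within each cluster is described as a simplifying assumption.

We ask how far these conclusions extend when $J$ grows and that assumption is dropped. For separated clusters of comparable sizes, we find the minimax exponent for every polynomial growth $J=\lceil n^\gamma\rceil$. Individual drifts leave the exponent unchanged up to $J=n^7$. Beyond that point, every estimator loses a power of $n$. With a common drift there is no such loss. We know of no earlier matching bounds for this problem with path-specific nonparametric drifts.

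The proofs build on several known ideas.

- An oscillating drift lowers the effective diffusion coefficient (Lifson and Jackson [14]).
- Moment-matching priors give lower bounds for functionals (Lepski et al. [13]), including a variance in the presence of an unknown mean (Wang et al. [18]).
- The drift can be eliminated through exact identities for the generator (Gobet et al. [9]).
- Integral functionals of a density can be estimated by truncated U-statistics [1, 2, 10, 17].

The work here is to control the homogenization effect in the discrete likelihood with sufficient precision, and to construct the U-statistics from a single non-ergodic path.

Section 2 sets out the model. Section 3 states the results, and Section 4 proves them. The Appendix proves two lemmas on transition densities.

## 2 Model, notation and assumptions

Fix $\gamma>0$ and $d>1$, and let $J=\lceil n^\gamma\rceil$. As in [12], we work conditionally on the labels $g(1),\dots,g(J)\in\{1,\dots,G\}$. The processes satisfy
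$$dX_{j,t}=a_j(X_{j,t})\,dt+\sigma_{g(j)}\,dW_{j,t},\qquad X_{j,0}=\xi_j,\qquad t\in[0,1],$$
where $1/d<\sigma_1<\dots<\sigma_G<d$. The initial values $\xi_j$ and the Wiener processes $W_j$ are all independent. We observe $X_{j,i/n}$ for $0\le i\le n$ and $1\le j\le J$. The number $G$, the labels, the coefficients and the drifts are unknown. Estimators may be randomized.

We write $\|\cdot\|$ for the supremum norm and $[\theta^k]F$ for the $k$-th Taylor coefficient of $F$ at $\theta=0$. The density of $N(0,t)$ is $\phi_t$, and $\phi=\phi_1$.

In the proofs, $\ell=\lceil n^{\varepsilon_0}\rceil$, where $\varepsilon_0>0$ is fixed and small. Constants $c,C>0$ may depend on $\varepsilon_0$. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le\ell^{p}B$ for large $n$, with an exponent $p$ that depends only on $\gamma$. Such factors are below $n^\varepsilon$ once $\varepsilon_0$ is small enough. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, and an event is negligible if its probability is. All bounds are uniform over the model.

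The positive constants $L$, $L_p$ and $c_*\le 1$ in the following assumptions do not depend on $n$.

**[A1]** $|a_j(0)|\le L$ and $|a_j(x)-a_j(y)|\le L|x-y|$ for all $j,x,y$.

**[A2]** $\mathrm E|\xi_j|^p\le L_p$ for all $j$ and all $p\in\mathbb N$.

**[A3]** $\sigma_{g+1}-\sigma_g\ge c_*$ for $g<G$, and each cluster contains at least $c_*J$ processes.

Let $\mathcal P_n$ be the set of models satisfying [A1]–[A3]. Let $\mathcal P_n^{\rm com}$ be the subset in which $a_j=a_{j'}$ whenever $g(j)=g(j')$.

**Remark 1.** Assumptions [A1] and [A2] are those of [12], made uniform in $j$. For fixed $J$ and fixed parameters, [A3] holds automatically for some $c_*$.

## 3 Main results

Define
$$r(\gamma)=\min_{1\le k\le4}\frac{2k(k+\gamma)}{5k-1}.$$
The four regimes are as follows.

| Range of $\gamma$ | $(0,7]$ | $[7,25]$ | $[25,53]$ | $[53,\infty)$ |
|---|---|---|---|---|
| Order of $n^{-r(\gamma)}$ | $(nJ)^{-1/2}$ | $(n^2J)^{-4/9}$ | $(n^3J)^{-3/7}$ | $(n^4J)^{-8/19}$ |

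We begin with the lower bound.

**Theorem 1.** For every $\gamma>0$ and $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\sigma}\ \sup_{\mathrm P\in\mathcal P_n}\mathrm P\bigl(|\hat\sigma-\sigma_1|\ge n^{-r(\gamma)-\varepsilon}\bigr)\ge\frac12 .$$
This remains true if it is known that $G=1$ and that all $\xi_j=0$.

Next, the exponent is attained, together with recovery of the clusters.

**Theorem 2.** For every $\gamma>0$ and $\varepsilon>0$, there are estimators such that
$$\inf_{\mathrm P\in\mathcal P_n}\mathrm P\Bigl(\hat G=G,\ \ \hat g(j)=g(j)\text{ for all }j,\ \ \max_g|\hat\sigma_g-\sigma_g|\le n^{-r(\gamma)+\varepsilon}\Bigr)\longrightarrow1 .$$

Finally, the loss for $\gamma>7$ disappears when the drift is shared.

**Theorem 3.** The conclusion of Theorem 2 holds over $\mathcal P_n^{\rm com}$ with $(1+\gamma)/2$ in place of $r(\gamma)$.

**Remark 2.** For $G=1$, the quasi-likelihood estimator of $\sigma_1^2$ in [12] is the pooled realized variance, truncated to the parameter range. Under a constant drift $a$, the realized variance has bias $a^2/n$. Theorem 2 therefore improves on its worst-case rate for every $\gamma>1$.

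**Remark 3.** The exponents have the following informal explanation. A Lipschitz drift oscillating at frequency $K$ modulates the density of the observations by a relative amount $K^{-2}$. Its $k$-th order effect imitates a change of $K^{-2k}$ in $\sigma^2$. The imitation is revealed by $k$-tuples of observations from one path that lie within $1/K$ of each other, and there are about $n^kK^{1-k}$ of these. Solving $JK^{-4k}n^kK^{1-k}=1$ gives the $k$-th rate. For $k\ge5$, close pairs reveal more than close $k$-tuples, which is why the sequence stops.

**Remark 4.** The theorems determine the exponent only. They do not give logarithmic factors or limit distributions, and the estimator is meant to prove attainability rather than for practical use.

## 4 Proofs

We use the rescaled processes $Y_{j,t}=\sqrt n\,X_{j,t/n}$. They are observed at the times $0,1,\dots,n$, have the same diffusion coefficients, and have drifts $b_j(y)=n^{-1/2}a_j(n^{-1/2}y)$. For a bounded Lipschitz function $\alpha$, let $p^\alpha_t$ be the transition density of the generator $\frac12\partial^2+\alpha\partial$.

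**Lemma 1.** With $x_0=x$ and $x_{m+1}=y$,
$$p_t^\alpha(x,y)=\sum_{m\ge0}\int_{\mathbb R^m}\phi_t\Bigl(\sum_{i=0}^m|x_{i+1}-x_i|\Bigr)\prod_{i=1}^m\alpha(x_i)\operatorname{sgn}(x_{i+1}-x_i)\,dx_1\cdots dx_m.\tag{4.1}$$
The series converges absolutely for complex bounded $\alpha$ and $\operatorname{Re}t>0$, and is holomorphic in both. If $\|\alpha\|\le1$, $|t|\ge c$ and $\operatorname{Re}(1/t)\ge c$, then
$$|p_t^\alpha(x,y)-\phi_t(y-x)|\le C\|\alpha\|(1+|y-x|)\,e^{2\|\alpha\||y-x|}\,|\phi_t(y-x)|.\tag{4.2}$$

*Proof.* See Appendix 5.1. ∎

### 4.1 The lower bound

Fix a smooth, even, nonzero function $v$ with $0\le v\le1$ and support in $(-1,1)$. Put
$$\alpha_\theta=\frac{\theta v'}{2(1+\theta v)},\qquad \tau(\theta)=\frac12\int\frac{\theta^2v^2}{1+\theta v},\qquad \tau_k=[\theta^k]\tau .$$
For $k\ge2$, we have $\tau_k=\frac12(-1)^k\int v^k\ne0$.

The *bump* of width $\eta\le1$ and amplitude $\theta$ at $z$ is the drift $x\mapsto\eta^{-1}\alpha_\theta((x-z)/\eta)$. For given $x,y$, let $R(z)$ be the ratio $p_1(x,y)/\phi(y-x)$ for this drift. Set
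$$\Phi_q(z)=\frac{\phi^{(q)}(|x-z|+|y-z|)}{\phi(y-x)},\qquad \Gamma(z)=(1+|y-x|)^3e^{-\operatorname{dist}(z,[x\wedge y,\,x\vee y])}.$$
For $q\le2$, both $\Phi_q$ and its almost everywhere derivative are $O(\Gamma)$.

**Lemma 2.** Uniformly for complex $\theta$ in a neighbourhood of zero,
$$R(z)=1+\sum_{q=0}^2\eta^q\,c_q\Bigl(\frac{x-z}\eta,\frac{y-z}\eta\Bigr)\Phi_q(z)+O\bigl(\eta^3\Gamma(z)\bigr).$$
The functions $c_q(u,w)$ are bounded and do not depend on $\eta$. They depend on $u,w$ only through their projections onto $[-1,1]$, and $c_0(u,w)=\theta v(w)$. Moreover, the function $e(z)=c_1(\operatorname{sgn}(x-z),\operatorname{sgn}(y-z))\Phi_1(z)$ satisfies
$$\int e(z)\,dz=\tau(\theta)\bigl(1-(y-x)^2\bigr)-\theta\int v.\tag{4.3}$$

*Proof.* See Appendix 5.2. ∎

Under $\mathrm P_0$, let $Y_0=0$ and let the increments $\Delta_i=Y_i-Y_{i-1}$ be independent standard normal variables. Write $R_i,e_i,\Gamma_i$ for the functions above with $(x,y)=(Y_{i-1},Y_i)$. Put $L_i=R_1\cdots R_i$ and $L_0=1$. Fix $k\in\{2,3,4\}$, and define
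$$T_\eta=\frac1\eta\int[\theta^k]L_n(z)\,dz,\qquad \varrho=\sqrt n\,\eta .$$
The next proposition shows that a combination of two widths reproduces the score of the diffusion coefficient.

**Proposition 1.** There is an absolute constant $C_0$ such that, if $n^{-\gamma}\le\varrho\le\ell^{-C_0}$, then
$$\mathrm E_0\Bigl(2T_\eta-T_{2\eta}-\tau_k\sum_{i=1}^n(1-\Delta_i^2)\Bigr)^2\lesssim n\varrho^{k-1}.$$

*Proof.* We have $T_\eta=\sum_iD_i(\eta)$, where
$$D_i(\eta)=\frac1\eta\int[\theta^k]\{L_{i-1}(R_i-1)\}\,dz.$$
These are martingale differences, because $R_i$ has conditional mean one for all small real $\theta$. It therefore suffices to prove
$$\sum_i\mathrm E_0\bigl(2D_i(\eta)-D_i(2\eta)-\tau_k(1-\Delta_i^2)\bigr)^2\lesssim n\varrho^{k-1}.\tag{4.4}$$

*Step 1: close observations.* Let $\nu_l$ be the number of $l'\ne l$ with $|Y_{l'}-Y_l|\le4\eta$. Call $l$ *isolated* if $\nu_l=0$.

An increment over $m$ steps is at most $2x$ in modulus with probability at most $Cx/\sqrt m$. Summing over the gaps between ordered times shows that the number of other observations within $x$ of $Y_l$ has $q$-th factorial moment at most $C_q(x\sqrt n)^q$. In particular,
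$$\mathrm P_0(\nu_l\ge q)\le C_q\varrho^q.\tag{4.5}$$

Let $\mathcal E$ be the event that $\max_l|\Delta_l|\le\ell$, that $\max_l\nu_l\le\ell$, and that every unit interval contains at most $\ell\sqrt n$ observations. By the same moment bounds, $\mathcal E^c$ is negligible.

Lemma 2 and Cauchy's estimate give $[\theta^q]R_l=O(\Gamma_l)$ for $1\le q\le4$. Hence $|D_i(\eta)|\le n^C(1+\max_l|\Delta_l|)^C$, and $\mathcal E^c$ contributes negligibly to (4.4). On $\mathcal E$,
$$\int\Gamma_i\lesssim1,\qquad \sup_z\sum_l\Gamma_l(z)\lesssim\sqrt n,\qquad \sum_l\Gamma_i(Y_l)\lesssim\sqrt n.\tag{4.6}$$

*Step 2: expansion in the width.* Work on $\mathcal E$ with $|\theta|=1/\ell$. Put $I_l=[Y_l-\eta,Y_l+\eta]$ and $v_l(z)=v((Y_l-z)/\eta)$. Lemma 2 gives $R_l=1+\theta v_l+O(\eta\Gamma_l)$ for all $z$. Outside $I_{l-1}\cup I_l$, it gives
$$R_l=1+\eta e_l+\eta^2e_l^*+O(\eta^3\Gamma_l),$$
where $e_l^*=O(\Gamma_l)$ does not depend on $\eta$.

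At most $\ell+1$ of the $v_l(z)$ are nonzero. For $C_0$ large enough, (4.6) therefore shows that $L_{i-1}$ is bounded and that
$$L_{i-1}=\prod_{1\le l<i}(1+\theta v_l)+\tilde O(\varrho).$$
Outside $I_0\cup\dots\cup I_{i-1}$, we have more precisely $L_{i-1}=1+\eta\sum_{l<i}e_l+\tilde O(\varrho^2)$.

Fix $i$ and let $F=L_{i-1}(R_i-1)$. Multiplying these expansions gives the following, in which $|u|\le1$ and the functions $f,f_l$ do not depend on the width.

(a) Outside $I_0\cup\dots\cup I_i$, we have $F=\eta e_i+\eta^2f+\tilde O(\eta\varrho^2\Gamma_i)$, where $f=e_i^*+e_i\sum_{l<i}e_l=\tilde O(\sqrt n\,\Gamma_i)$.

(b) If $l<i$ is isolated, then $F(Y_l+\eta u)=\eta f_l(u)+\tilde O(\eta\varrho\,\Gamma_i(Y_l))$.

(c) If $i$ is isolated, then $F(Y_i+\eta u)=\theta v(u)+\eta f_i(u)+\tilde O(\varrho^2)$.

(d) On $I_l\setminus I_i$, for any $l<i$, we have $F=\tilde O(\eta\,\Gamma_i(Y_l))$.

(e) On $I_i$, we have $F=\theta v_i\prod_{1\le l<i}(1+\theta v_l)+\tilde O(\varrho)$.

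In (b) and (c), the window meets no other window. Each projected argument of $c_1$ is then either $-u$ or a constant $\pm1$, and we replace $\Phi_1$ by its value at the centre of the window. In (c) we also use
$$\Phi_0(Y_i+\eta u)=1-2\eta(u\Delta_i)_++\tilde O(\eta^2).$$

For isolated $l\le i$, we further have
$$\int_{I_l}e_i=\eta\{e_i(Y_l-)+e_i(Y_l+)\}+O(\eta^2\Gamma_i(Y_l)).$$
The integral of $\eta|f|$ over all the windows is $\tilde O(\varrho^2)$. Integrating (a)–(e) thus yields
$$\frac1\eta\int F=\int e_i+P_\eta(\theta)+\eta A_i(\theta)+\tilde O\bigl(\varrho^2+V_i+\varrho\,1_{\{\nu_i\ge1\}}\bigr),\tag{4.7}$$
where
$$P_\eta(\theta)=\frac1\eta\int\theta v_i\prod_{1\le l<i}(1+\theta v_l),\qquad V_i=\eta\sum_{l:\,\nu_l\ge1}\Gamma_i(Y_l),$$
$$A_i=\int f+\sum_{l\le i,\ \nu_l=0}\Bigl\{\int_{-1}^1f_l-e_i(Y_l-)-e_i(Y_l+)\Bigr\}.$$
Since isolation was defined by the distance $4\eta$, (4.7) also holds for the width $2\eta$, with the same $A_i$.

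*Step 3: cancellation.* The term $A_i$ cancels in $2D_i(\eta)-D_i(2\eta)$. For either width, $[\theta^k]P$ is $\tilde O(1)$ and vanishes unless $\nu_i\ge k-1$. Cauchy's estimate on $|\theta|=1/\ell$ and (4.3) give
$$2D_i(\eta)-D_i(2\eta)-\tau_k(1-\Delta_i^2)\lesssim\varrho^2+V_i+\varrho\,1_{\{\nu_i\ge1\}}+1_{\{\nu_i\ge k-1\}}.$$
By (4.6), $V_i\lesssim\varrho$ and $\sum_iV_i\lesssim\varrho\,\#\{l:\nu_l\ge1\}$. Hence $\mathrm E_0[1_{\mathcal E}\sum_iV_i^2]\lesssim n\varrho^3$. By (4.5), the left side of (4.4) is $\tilde O(n\varrho^3+n\varrho^{k-1})$. This proves the claim, since $k\le4$. ∎

**Proof of Theorem 1.** Take $G=1$ and $\xi_j=0$. We construct two hypotheses, with $\sigma_1^2=1$ and $\sigma_1^2=s$. Under each, the drifts are drawn independently from a prior.

Suppose that the two resulting laws of one observed path have squared Hellinger distance $o(1/J)$. Then the two laws of all the data have total variation distance $o(1)$. Every estimator then errs by at least $|\sqrt s-1|/2$, with probability at least $1/2-o(1)$, for some model in $\mathcal P_n$.

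For $\gamma\le7$, take zero drifts and $s=1+\ell^{-1}(nJ)^{-1/2}$. The squared Hellinger distance is $O(n(s-1)^2)=o(1/J)$, as required.

Now let $\gamma>7$, and let $k\in\{2,3,4\}$ attain the minimum in $r(\gamma)$. Then $\gamma\ge4k-1$. Put
$$\varrho=\ell^{-C_1}\Bigl(\frac{n^{4k-1}}J\Bigr)^{1/(5k-1)},\qquad \eta=\frac{\varrho}{\sqrt n},\qquad \vartheta=\frac{c\,\eta^2}n=\frac{c\,\varrho^2}{n^2},$$
where $C_1\ge C_0$ will be chosen depending only on $\gamma$.

*The priors.* For $q,t\in[0,1]$, define a prior $\pi_{q,t,\eta}$ as follows. Shift the lattice $2\eta\mathbb Z$ by a uniform variable on $[0,2\eta)$. At each lattice point, independently with probability $q$, place a bump of width $\eta$ and amplitude $t\vartheta$. Let $\alpha$ be the sum of the bumps. We also use $\pi_{q,t,2\eta}$, with the same $\vartheta$.

The bumps have disjoint supports, so $\|\alpha\|\le C\eta/n$ and $\|\alpha'\|\le L/(2n)$ if $c$ is small. Hence, for $s$ near one, the process with diffusion coefficient $\sqrt s$ and rescaled drift $s\alpha$ satisfies [A1]. Its likelihood relative to $\mathrm P_0$ is
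$$\mathcal L(s,\alpha)=\prod_{i=1}^n\frac{p_s^\alpha(Y_{i-1},Y_i)}{\phi(\Delta_i)}.$$
Since $\int\alpha_\theta=0$, each $\alpha(x)$ has mean zero under each of these priors.

Let $\mathcal E_0=\{\max_i|\Delta_i|\le\ell\}$. Its complement is negligible under all the laws considered. On $\mathcal E_0$, (4.2) shows that $\mathcal L$ is holomorphic and bounded by a constant on the complex domain
$$|s-1|<(n\ell^2)^{-1},\qquad\|\alpha\|<(n\ell^2)^{-1}.\tag{4.8}$$

*Isolating one bump.* On $\mathcal E_0$, the function $t\mapsto\int\mathcal L(1,\alpha)\,d\pi_{q,t,\eta}$ extends to a bounded holomorphic function on $|t|<c/(\eta\ell^2)$. For $t\in[0,1]$, its Taylor remainder after degree $D$ is therefore $O(n^{-D/4})$. Fix $D\ge4$ so large that this is $O(\vartheta^k\varrho^2)$.

Each bump vanishes at $t=0$. By (4.1), the coefficient of $t^m$ is thus an absolutely convergent sum over sets of at most $m$ bumps. It is a polynomial of degree at most $m$ in $q$, whose linear term comes from single bumps. In particular, the coefficient of $qt^k$ is $\vartheta^kT_\eta/2$.

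By Vandermonde inversion, there is a finitely supported signed measure $\Omega$ on $[0,1]^2$, independent of $n$, such that
$$\int q^it^m\,d\Omega=1_{\{i=1,\,m=k\}}\qquad(0\le i,m\le D).$$
The signed mixture $\int(2\pi_{q,t,\eta}-\pi_{q,t,2\eta})\,d\Omega$ has total mass zero. Separating its positive and negative weights, we write it as $C_2(\pi_1-\pi_0)$, where $\pi_0$ and $\pi_1$ are convex combinations of the priors above. On $\mathcal E_0$,
$$\int\mathcal L(1,\alpha)\,d(\pi_1-\pi_0)=\frac{\vartheta^k}{2C_2}(2T_\eta-T_{2\eta})+O(\vartheta^k\varrho^2).\tag{4.9}$$

*Changing the diffusion coefficient.* Set $s=1-\tau_k\vartheta^k/C_2$. Cauchy's estimates on (4.8) give
$$\mathcal L(s,\alpha)-\mathcal L(1,\alpha)=(s-1)\,\partial_s\mathcal L(1,\alpha)+\tilde O(n^2\vartheta^{2k}),$$
$$\partial_s\mathcal L(1,\alpha)=\frac12\sum_i(\Delta_i^2-1)+\int\alpha(x)\,\mathcal K(x)\,dx+\tilde O(n\eta^2).$$
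Here $\mathcal K$ is integrable, by (4.1), and does not depend on $\alpha$. The term containing it has mean zero under $\pi_0$. Note also that $n\eta^2=\varrho^2$ and $n^2\vartheta^k\le\varrho^2$.

Let $m_1=\int\mathcal L(1,\alpha)\,d\pi_1$ and $m_0=\int\mathcal L(s,\alpha)\,d\pi_0$. On $\mathcal E_0$ both are $1+o(1)$, and (4.9) gives
$$m_1-m_0=\frac{\vartheta^k}{2C_2}\Bigl(2T_\eta-T_{2\eta}-\tau_k\sum_i(1-\Delta_i^2)\Bigr)+\tilde O(\vartheta^k\varrho^2).$$
By Proposition 1, the squared Hellinger distance is
$$\tilde O(\vartheta^{2k}n\varrho^{k-1})=\tilde O(\varrho^{5k-1}n^{1-4k})=\tilde O\bigl(\ell^{-(5k-1)C_1}J^{-1}\bigr).$$
The exponent hidden in $\tilde O$ does not depend on $C_1$, so this is $o(1/J)$ for large $C_1$. Finally,
$$|s-1|\ge c\,\ell^{-2kC_1}(n^kJ)^{-2k/(5k-1)}.$$
Taking $\varepsilon_0$ small completes the proof. ∎

### 4.2 The upper bounds

We first construct an almost unbiased estimating equation from independent short paths with a common drift. We then extract such paths from the data.

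Suppose that a drift $\tilde b$ satisfies
$$\|\tilde b\|\le C\ell/\sqrt n,\qquad \operatorname{Lip}(\tilde b)\le C\ell^2/n.\tag{4.10}$$
Let $\mathrm Q_x$ be the law of $(Y_0,\dots,Y_{3\ell})$ for the diffusion started at $x$, with drift $\tilde b$ and coefficient $\sigma\in(1/d,d)$.

**Proposition 2.** Suppose that we observe $N\ge n^{1/3}$ independent vectors with laws $\mathrm Q_{x_1},\dots,\mathrm Q_{x_N}$, where all $x_i\in[z,z+1]$. Suppose also that we know a number $\hat s$ with $|\hat s-\sigma^2|\le1/\ell$. Let $n^{-\gamma-4}\le\delta\le1$ and $\ell\le\Lambda\le n^{\gamma+4}$.

There are statistics $\hat A,\hat B$, bounded by a power of $n$ and defined without knowledge of $\tilde b$ or $\sigma$, such that
$$\mathrm E\hat A=A_0(\sigma)+o(1),\qquad \mathrm E(\hat B-\sigma^2\hat A)\lesssim\delta,\qquad \operatorname{Var}\hat A+\operatorname{Var}\hat B\lesssim V.$$
Here $A_0(\sigma)\in[c,C]$ and
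$$V=\sum_{k=1}^4\frac{(\delta n^k)^{-(k-1)/(2k)}}{N^k}+\frac{\Lambda^3}{N^2}+\frac{(\delta n^5)^{-1/2}}{\Lambda N^5}.\tag{4.11}$$

*Proof.* The process $Z_t=(Y_{\ell t}-z)/\sqrt\ell$ is observed on $[0,3]$ with step $1/\ell$. Its drift $\beta$ satisfies $\|\beta\|\le C\ell^2/\sqrt n$ and $\operatorname{Lip}(\beta)\le C\ell^3/n$.

In Steps 1 and 2, $Z_0$ has an arbitrary law $\nu$ on $[0,\ell^{-1/2}]$. Let $\rho_t$ and $F_t$ be the density and the distribution function of $Z_t$.

*Step 1: regularity.* Apply (4.2) and Cauchy's estimate in time. For $t\in[1,3]$, every derivative $\partial_t^q\rho_t$ is bounded in $L^1\cap L^\infty$, and $\|\rho_t-\phi_{\sigma^2t}\|\le C\ell^{-1/2}$. The forward equation, integrated in space, is
$$\sigma^2\rho_t'=f_t+2\beta\rho_t,\qquad f_t=2\partial_tF_t.\tag{4.12}$$
Thus $\rho_t'$ and $\rho_t''$ are bounded. By interpolation, $\|\rho_t'-\phi_{\sigma^2t}'\|=o(1)$.

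Choose numbers $d_0,\dots,d_R$ with $\sum_id_i\,i^q=1_{\{q=1\}}$ for $0\le q\le R$. For $t=1,2$, put
$$\tilde f_t=2\ell\sum_{i=0}^Rd_iF_{t+i/\ell}.$$
For a large fixed $R$, Taylor's theorem gives $\|\tilde f_t-f_t\|\le C\ell^{-R}\le\delta$.

Let $K$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_M(x)=MK(Mx)$. Decompose $h=\sum_Mh^{[M]}$ over $M=\ell,2\ell,4\ell,\dots$, where $h^{[\ell]}=K_\ell*h$ and $h^{[M]}=(K_M-K_{M/2})*h$ for $M>\ell$. We claim that every $h$ in $\mathcal H=\{\rho_1,\rho_2,\tilde f_1,\tilde f_2\}$ satisfies
$$\|h^{[M]}\|\le C\omega_M,\qquad\text{where }\omega_\ell=1,\quad \omega_M=\frac{\ell^3}{nM^2}\ \ (M>\ell).\tag{4.13}$$

To see this, let $u_q=\partial_t^q\rho_t$, so that $\sigma^2u_q''=2u_{q+1}+2(\beta u_q)'$. For $M>\ell$, use Bernstein's inequalities and the bound $\|(\beta u)^{[M]}-\beta u^{[M]}\|\le C\operatorname{Lip}(\beta)\|u\|/M$. They give
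$$M^2\|u_q^{[M]}\|\le C\|u_{q+1}^{[M]}\|+CM\|\beta\|\,\|u_q^{[M]}\|+C_q\ell^3/n.$$
Absorb the middle term and iterate. This gives $\|\rho_t^{[M]}\|\le C_q(M^{-2q}+\omega_M)$, which is $O(\omega_M)$ for large fixed $q$. The claim for $\tilde f_t$ follows from $\|F_t^{[M]}\|\le C\|\rho_t^{[M]}\|/M$.

*Step 2: a polynomial identity.* Put $B=f_1\rho_2-f_2\rho_1$ and $\tilde B=\tilde f_1\rho_2-\tilde f_2\rho_1$. By (4.12), $\sigma^2(\rho_1/\rho_2)'=B/\rho_2^2$, an equation in which the drift does not appear. Hence
$$\sigma^2\{\rho_1(y+r)\rho_2(y)-\rho_2(y+r)\rho_1(y)\}=r\,\rho_2(y)\rho_2(y+r)\int_0^1\frac{B}{\rho_2^2}(y+ur)\,du.\tag{4.14}$$

Fix a smooth nonzero $\psi\ge0$ supported in $[-1,0]$. Integrate (4.14) against $-\psi(y)K_\Lambda'(r)$ over $y$ and $|r|\le1$. Up to a negligible error, the left side becomes $\sigma^2A$, where
$$A=\int\psi\,\{(K_\Lambda*\rho_1)'\rho_2-(K_\Lambda*\rho_2)'\rho_1\}.$$
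On the right side, the weight is $w(r)=-rK_\Lambda'(r)$. It has bounded $L^1$ norm and negligible mass outside $[-1,1]$, and its Fourier transform equals one on $(-\Lambda,\Lambda)$.

On $[-2,1]$, we have $\rho_2/\phi_{2\hat s}=1+O(\ell^{-1/2})$. A Taylor expansion of fixed large degree therefore gives
$$\rho_2^{-2}=\sum_q\chi_q\,\rho_2^q+O(\delta)\quad\text{on }[-2,1],$$
with known smooth functions $\chi_q$. Multiply each $\chi_q$ by a smooth cutoff equal to one on $[-2,1]$, and convolve it with $K_\ell$. This changes it negligibly on $[-2,1]$, and makes it bounded with spectrum in $[-2\ell,2\ell]$.

Now replace $B$ by $\tilde B$ and extend the integral to $r\in\mathbb R$. We obtain $\sigma^2A=\sum\pm I+O(\delta)$, a finite sum of terms
$$I(h_1,\dots,h_m)=\int_0^1\!\!\iint\psi(y)\,w(r)\,h_1(y)\,h_2(y+r)\,(\chi h_3\cdots h_m)(y+ur)\,dy\,dr\,du$$
with $h_i\in\mathcal H$. Let $I^0=\int\psi\chi h_1\cdots h_m$. Then $\sum\pm I^0=\int\psi\tilde B+O(\delta)$, so that
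$$\sigma^2A=\int\psi\tilde B+\sum\pm(I-I^0)(h_1,\dots,h_m)+O(\delta).$$

Insert the dyadic decompositions of the $h_i$. Two kinds of terms can be removed.

- If $\max_iM_i<\Lambda/(2m)$, the function of $r$ multiplying $w$ has spectrum inside $(-\Lambda,\Lambda)$. Then $I-I^0=0$.
- The terms with $\prod_i\omega_{M_i}<\delta$ sum to $O(\delta(\log n)^m)$. Indeed, there are $O((q+\log n)^m)$ tuples whose product lies in $[2^{-q-1}\delta,2^{-q}\delta)$.

Consequently,
$$\sigma^2A=\int\psi\tilde B+\sum\pm(I-I^0)\bigl(h_1^{[M_1]},\dots,h_m^{[M_m]}\bigr)+\tilde O(\delta),\tag{4.15}$$
where the sum has $O((\log n)^C)$ terms, all satisfying
$$\prod_i\omega_{M_i}\ge\delta,\qquad \max_iM_i\ge c\Lambda.\tag{4.16}$$

*Step 3: the statistics and their means.* Let $m_0$ be the largest degree in (4.15). Split the data into $m_0$ subsamples of size $\lfloor N/m_0\rfloor$. In each subsample, estimate $\rho_t$ by the empirical measure of $Z_t$, and $\tilde f_t$ through the empirical distribution functions.

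In every multilinear term, estimate different factors from different subsamples, and average over all such assignments. Applied to $A$, this defines $\hat A$. Applied to the right side of (4.15) without its remainder, it defines $\hat B$. Both are bounded by a power of $n$.

Let $\nu_1,\dots,\nu_{m_0}$ be the empirical laws of the starting points in the subsamples. Then $\mathrm E(\hat B-\sigma^2\hat A)=\Psi(\nu_1,\dots,\nu_{m_0})$ for a symmetric multilinear form $\Psi$. By (4.15), $\Psi(\nu,\dots,\nu)\lesssim\delta$ for every initial law $\nu$. With $\nu_S$ the average of $\{\nu_i:i\in S\}$, polarization gives
$$\Psi(\nu_1,\dots,\nu_{m_0})=\frac1{m_0!}\sum_{S\ne\emptyset}(-1)^{m_0-|S|}|S|^{m_0}\,\Psi(\nu_S,\dots,\nu_S)\lesssim\delta .$$
Step 1 also gives $\mathrm E\hat A=A_0(\sigma)+o(1)$, where
$$A_0(\sigma)=-\frac1{2\sigma^2}\int y\,\psi(y)\,\phi_{\sigma^2}(y)\,\phi_{2\sigma^2}(y)\,dy>0.$$

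*Step 4: variances.* The estimator of $\int\psi\tilde B$ is built from two-sample statistics with kernels of size $O(\ell)$. Its variance is thus $\tilde O(1/N)$. The two-sample statistics in $\hat A$ have bounded first-order projections, because $\rho_t'$ is bounded. Their degenerate parts have variance $O(\|K_\Lambda'\|_2^2/N^2)$. Hence $\operatorname{Var}\hat A\lesssim1/N+\Lambda^3/N^2$.

For a remaining term, Minkowski's inequality lets us fix $u$ and $r$. One observed vector contributes to the estimator of $h^{[M]}(y)$ through a bounded combination of terms $Mk(M(y-Z_t))$, with $k$ a Schwartz function. The only exception is $\tilde f_t^{[\ell]}$, where the contribution is $O(\ell)$. Since the densities of $Z_t$ are bounded, the covariance function $\mathcal C_M$ of this estimator satisfies
$$\|\mathcal C_M\|\le \frac{C\ell^2M}N,\qquad\iint_{I\times I}|\mathcal C_M|\le \frac{C\ell^2}N$$
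for every unit interval $I$.

Write each factor as its mean, which is bounded, plus its centred part. The centred parts are independent. Consider the product whose centred factors are indexed by $S\neq\emptyset$. Apply the second covariance bound to the largest frequency in $S$, and the first to the others. The variance is at most
$$\frac C{\max_{i\in S}M_i}\prod_{i\in S}\frac{\ell^2M_i}N .\tag{4.17}$$

Let $S'=\{i\in S:M_i>\ell\}$ and $p=|S'|$. Each index in $S\setminus S'$ contributes a factor $\ell^3/N\le1$. By (4.16), $p\le2(\gamma+4)$ and $\prod_{S'}M_i\lesssim(\delta n^p)^{-1/2}$. There are three cases.

- If $p=0$, then (4.17) is $\tilde O(1/N)$.
- If $1\le p\le4$, bound the maximum below by the geometric mean over $S'$. Then (4.17) is $\tilde O((\delta n^p)^{-(p-1)/(2p)}N^{-p})$.
- If $p\ge5$, we use the second condition in (4.16). Either $\max_{S'}M_i\ge c\Lambda$, or some index outside $S'$ has frequency above $\ell$ and at least $c\Lambda$. In the latter case, the first condition improves to $\prod_{S'}M_i\lesssim(\delta n^p)^{-1/2}/\Lambda$. In both cases, (4.17) is $\tilde O((\delta n^p)^{-1/2}\Lambda^{-1}N^{-p})$.

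Each of these bounds is $\tilde O(V)$. ∎

We now extract the short paths. Consider a process $Y$ on $[0,\infty)$ with coefficient $\sigma$ and a drift $b$ satisfying
$$\|b\|\le C\ell/\sqrt n,\qquad\operatorname{Lip}(b)\le L/n.\tag{4.18}$$
Let $\zeta$ be an independent exponential time of rate $\lambda=\ell^2/n$, and keep only the observations $(Y_i)_{i<\zeta}$. The event $\{\zeta>n\}$ is negligible. This artificial killing removes the dependence that a fixed horizon would create between successive visits to a point.

An *episode* at a site $z$ begins at an integer time $S$ with $Y_S\in[z,z+1]$, provided no episode at $z$ is in progress. It ends at the first integer $U>S$ with $Y_U\ge z+2\ell$. It is *complete* if $U<\zeta$, and its *record* is $(Y_{(S+i)\wedge U})_{i=0}^{3\ell}$. The *skeleton* $\mathcal S_z$ is the sequence $(Y_i)_{i<\zeta}$ with the entries strictly inside complete episodes deleted. It does not retain the durations of these episodes.

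**Lemma 3.** Assume (4.18).

(i) There is a drift $\tilde b$ satisfying (4.10), determined by $b$, $\sigma$ and $\lambda$, with the following property. Let $x_1,x_2,\dots$ be the starting points of the complete episodes at $z$. The total variation distance between the conditional law of their records given $\mathcal S_z$ and $\bigotimes_i\mathrm Q_{x_i}$ has negligible expectation.

(ii) Let $N_0=\lfloor\sqrt n/\ell^3\rfloor$. If $|Y_0-z|\le5\ell N_0$, then there are at least $N_0$ complete episodes at $z$ with probability $1-O(1/\ell)$.

*Proof.* Let $T_y$ be the hitting time of $y$ in continuous time. Comparison with the constant drifts $\pm\|b\|$ gives
$$\mathrm E_xe^{-\lambda T_y}\ge e^{-\kappa|y-x|},\qquad\kappa=C\ell/\sqrt n.\tag{4.19}$$

(i) For $x\le y$, write $\mathrm E_xe^{-\lambda T_y}=H(x)/H(y)$, where $H$ is positive, increasing, and solves $\frac12\sigma^2H''+bH'=\lambda H$. The function $u=H'/H$ satisfies $0\le u\le\kappa$ and $u'=2(\lambda-bu)/\sigma^2-u^2$. Hence $\tilde b=b+\sigma^2u$ satisfies (4.10).

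Start from $x\in[z,z+1]$, and put $T'=T_{z+\ell}$ and $T=T_{z+2\ell}$. Conditionally on $T<\zeta$, the path up to $T$ is the Doob transform by $H$, that is, the diffusion with drift $\tilde b$. Under this law, the event $\{T'\le3\ell\}$ is negligible.

The time $T-T'$ is independent of the path before $T'$. It is a sum of $\ell$ independent passage times across unit intervals. For a passage from $y$ to $y+1$ of duration $t$, the Girsanov density relative to the driftless process is
$$\exp\Bigl\{\frac1{\sigma^{2}}\int_y^{y+1}\tilde b-\int_0^t\Bigl(\frac{\tilde b'}2+\frac{\tilde b^2}{2\sigma^2}\Bigr)(Y_s)\,ds\Bigr\}.$$
This is at least $1/2$ for $t\le2$, so each passage time has density at least $c$ on $[1,2]$. Therefore the fractional part of $T$, given the path before $T'$, is within $(1-c)^\ell$ of the uniform law.

By the strong Markov property and the lack of memory of $\zeta$, the event $\{U<\zeta\}$ and the value $Y_U$ depend on the path before $T$ only through this fractional part. It follows that
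$$\mathrm E_x\bigl[1_{\{U<\zeta\}}\,d_{\rm TV}\bigl(\operatorname{Law}(\text{record}\mid Y_U,\,U<\zeta),\ \mathrm Q_x\bigr)\bigr]$$
is negligible.

The killed sequence is a time-homogeneous Markov chain. Given $\mathcal S_z$, its complete episodes are thus independent, and each is conditioned only on its two endpoints. The expected number of episodes is at most $n+1$. Summing the last bound over the episodes proves (i).

(ii) We first show that the probability of being killed before an observation falls in $[y,y+1]$, starting from $x$, is at most $C\kappa(|x-y|+1)$. Wait until the path hits $y+1/2$, and then until the next integer time. With probability at least $c$, the observation lies in the interval. Otherwise repeat, from a distance whose mean is $O(1)$. The bound follows from (4.19) and $\lambda\le\kappa$.

Apply it to $N_0$ alternating visits to $[z,z+1]$ and $[z+2\ell,z+2\ell+1]$. They all occur before $\zeta$ with probability $1-O(\kappa\ell N_0)=1-O(1/\ell)$. Each pair of visits completes at least one episode. ∎

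**Proof of Theorems 2 and 3.** By [A1] and [A2], $\sup_{t\le1}|X_{j,t}|$ has uniformly bounded moments of all orders. Outside a negligible event, all paths therefore stay in $[-\ell,\ell]$. We may thus extend each $a_j$ by constants outside this interval, which gives (4.18). We condition on the initial values.

*Labels.* Outside a negligible event, the realized variance of each path is within $n^{-1/3}$ of $\sigma_{g(j)}^2$. This follows from (4.18) and chi-square concentration. Link two paths if their realized variances differ by at most $n^{-1/4}$. By [A3], the connected components, arranged in increasing order, are the true clusters outside a negligible event.

It remains to treat one known cluster, with coefficient $\sigma$. Use the realized variance of one of its paths as $\hat s$, discard that path, and condition on $\hat s$.

*One group of paths.* Suppose that $Q$ paths share a drift, and that their rescaled starting points lie in $[y_0,y_0+N_0]$. Kill them independently. Use the sites $z=y_0+4\ell m$ for $1\le m\le N_0$, and let $\mathcal S_z$ now comprise the skeletons of all $Q$ paths.

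Put $N=\lfloor QN_0/2\rfloor$, and call $z$ *full* if it has at least $N$ complete episodes in total. This event is determined by $\mathcal S_z$. By Lemma 3(ii) and Markov's inequality, it has probability $1-O(1/\ell)$.

At a full site, compute $\hat A_z$ and $\hat B_z$ from the first $N$ records by Proposition 2. At any other site, set both to zero. Let $G_z=\hat B_z-\sigma^2\hat A_z$. By Lemma 3(i) and Proposition 2,
$$\mathrm E[G_z\mid\mathcal S_z]=\tilde O(\delta),\qquad \mathrm EG_z^2\lesssim\delta^2+V,$$
where the first relation holds up to a term of negligible $L^1$ norm.

Let $z'>z$ be another site. Every entry deleted in forming $\mathcal S_z$ is below $z'-2\ell$. No such entry begins or ends an episode at $z'$. Nor does it belong to a record at $z'$, unless a path falls by $2\ell$ within $3\ell$ steps, which is a negligible event. Outside that event, $G_{z'}$ is therefore a function of $\mathcal S_z$. Since the statistics are bounded by a power of $n$, conditioning on $\mathcal S_z$ gives
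$$\mathrm E[G_zG_{z'}]\lesssim\delta(\delta+\sqrt V).$$

Let $\bar A,\bar B,\bar G$ be the averages over the $N_0$ sites. Using $\delta\sqrt V\le V/N_0+N_0\delta^2$, we obtain
$$\mathrm E\bar G\lesssim\delta,\qquad \mathrm E\bar G^2\lesssim\frac V{N_0}+N_0\delta^2,\tag{4.20}$$
$$\mathrm E\bar A=A_0+o(1),\qquad \mathrm E(\bar A-A_0)^2\le o(1)+\tilde O(V).\tag{4.21}$$

*Individual drifts.* Treat each path as a group with $Q=1$. Choose
$$\delta=n^{-r(\gamma\vee7)},\qquad\Lambda=\max\{\ell,\ \delta^{-1/8}n^{-5/6}\}.$$
Both $N$ and $N_0$ equal $\sqrt n$ up to powers of $\ell$. After division by $N_0$, the last two terms of (4.11) are $\tilde O(n^{-3/2}+\delta^{-3/8}n^{-4})$ and $\tilde O(\delta^{-3/8}n^{-14/3})$. Hence
$$\frac V{N_0}+N_0\delta^2\lesssim\sum_{k=1}^4\frac{\delta^{-(k-1)/(2k)}}{n^k}\lesssim Jn^{-2r(\gamma)}.\tag{4.22}$$
For $\gamma\le7$, the last inequality holds because $\delta=n^{-4}$ and each summand is at most $1/n$. For $\gamma\ge7$, the definition of $r$ gives $\delta^{(5k-1)/(2k)}\ge(n^kJ)^{-1}$, so each summand is at most $J\delta^2$.

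Define $\hat\sigma^2=\sum_j\bar B_j/\sum_j\bar A_j$, summing over the remaining paths of the cluster and truncating to $[d^{-2},d^2]$. These paths are independent, and there are at least $c_*J-1$ of them.

By (4.20) and (4.22), the average of the $\bar G_j$ has mean square $\tilde O(n^{-2r(\gamma)})$. Also $V/J\lesssim n^{-1/2}$, so (4.21) shows that the average of the $\bar A_j$ differs from $A_0$ by $o(1)$ in probability. Chebyshev's inequality, with $\varepsilon_0$ small, proves Theorem 2.

*Common drift.* The rescaled starting points lie in $[-\ell\sqrt n,\ell\sqrt n]$. Some interval of length $N_0$ therefore contains $Q\ge cJ/\ell^4$ of those in the cluster. Use these paths as a single group, with $\delta=(nJ)^{-1}$ and $\Lambda=\ell$.

Now $N$ equals $J\sqrt n$ up to powers of $\ell$. Every term of (4.11) after the first is $\tilde O(\delta^{-1/2}N^{-2})=\tilde O(1/N)$. Thus (4.20) gives $\mathrm E\bar G^2\lesssim(nJ)^{-1}$, and (4.21) gives $\bar A-A_0\to0$ in probability. The truncated ratio $\bar B/\bar A$ proves Theorem 3. ∎

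## 5 Appendix

### 5.1 Proof of Lemma 1

Iterate Duhamel's formula around the heat semigroup. The $m$-th term is the integral over $x_1,\dots,x_m$ of $\prod_i\alpha(x_i)$ times a time convolution. The convolved kernels are $\phi_s(x_1-x)$ and, for $1\le i\le m$,
$$\partial_{x_i}\phi_s(x_{i+1}-x_i)=\operatorname{sgn}(x_{i+1}-x_i)\,\frac{|x_{i+1}-x_i|}s\,\phi_s(x_{i+1}-x_i).$$
Apart from its sign, this is the Brownian first passage density for the distance $|x_{i+1}-x_i|$. For $a,a'\ge0$, the strong Markov property shows that the time convolution of $\phi_\cdot(a)$ with the passage density for $a'$ is $\phi_\cdot(a+a')$. This gives (4.1).

The argument of $\phi_t$ in (4.1) is at least $|y-x|$. The set on which it is at most $u$ has volume at most $(2u)^m/m!$. Moreover,
$$|\phi_t(|y-x|+q)|\le|\phi_t(y-x)|\,e^{-q^2\operatorname{Re}(1/t)/2}\qquad(q\ge0).$$
The terms with $m\ge1$ are therefore bounded in total by
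$$|\phi_t(y-x)|\sum_{q=0}^\infty e^{-q^2\operatorname{Re}(1/t)/2}\bigl(e^{2\|\alpha\|(|y-x|+q+1)}-1\bigr).$$
This proves locally uniform absolute convergence, hence holomorphy, and also (4.2). ∎

### 5.2 Proof of Lemma 2

Take $\theta$ so small that $\int|\alpha_\theta|\le1/2$. In (4.1), substitute $x=z+\eta u$, $y=z+\eta w$ and $x_i=z+\eta u_i$. For $m\ge1$, the argument of $\phi$ becomes $|x-z|+|y-z|+\eta E$, where
$$E=(|u-u_1|-|u|)+\sum_{i=1}^{m-1}|u_{i+1}-u_i|+(|w-u_m|-|w|)\in[-2,2m].$$
With $u_{m+1}=w$, define
$$c_q(u,w)=\frac1{q!}\sum_{m\ge1}\int E^q\prod_{i=1}^m\alpha_\theta(u_i)\operatorname{sgn}(u_{i+1}-u_i)\,du_1\cdots du_m .$$
These functions are bounded. They depend only on the projections of $u$ and $w$, because $|u_i|<1$.

Expand $\phi$ to second order around $|x-z|+|y-z|$. Every intermediate point is at least $\max\{|y-x|,\ |x-z|+|y-z|-2\}$, so the third derivative there is $O(\Gamma(z)\phi(y-x))$. Since $\sum_m(2m)^32^{-m}<\infty$, the stated expansion follows.

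Both $1+c_0(u,\cdot)$ and $1+\theta v$ are bounded solutions of
$$h(w)=1+\int h(u')\,\alpha_\theta(u')\operatorname{sgn}(w-u')\,du'.$$
The right side is a contraction in $h$, so $c_0(u,w)=\theta v(w)$.

It remains to compute $c_\pm=c_1(-1,\pm1)$. By analyticity, we may take $\theta$ real. Fix $z=0$ and $x<0$, and let $\eta\to0$. The term of order $\eta$ in $\int p_1(x,y)\,dy=1$ gives
$$c_++c_-=\theta\int v.$$
The scale function $S(y)=y+\eta\int_{-\infty}^{y/\eta}\{(1+\theta v)^{-1}-1\}$ satisfies $\int p_1(x,y)S(y)\,dy=S(x)$. Use $\int_0^\infty y\,\phi'(|x|+y)\,dy=-\int_{|x|}^\infty\phi$. The term of order $\eta$ then gives
$$c_+-c_-=\int\{(1+\theta v)^{-1}-1\}.$$
Hence $c_+=\tau(\theta)$.

Since $v$ is even, $c_1(-u,-w)=c_1(u,w)$. The integral of $\Phi_1$ between $x$ and $y$ is $-(y-x)^2$, and its integral over the rest of the line is $-1$. Therefore $\int e=-c_+(y-x)^2-c_-$, which is (4.3). ∎

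## References

[1] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

[2] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, **23**, 11–29.

[3] Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

[4] De Gregorio, A. and Iacus, S. M. (2010). Clustering of discretely observed diffusion processes. *Computational Statistics & Data Analysis*, **54**, 598–606.

[5] Delattre, M., Genon-Catalot, V. and Larédo, C. (2018). Parametric inference for discrete observations of diffusion processes with mixed effects. *Stochastic Processes and their Applications*, **128**, 1929–1957.

[6] Delattre, M., Genon-Catalot, V. and Samson, A. (2016). Mixtures of stochastic differential equations with random effects: application to data clustering. *Journal of Statistical Planning and Inference*, **173**, 109–124.

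[7] Ella-Mintsa, E. M. (2025). Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.

[8] Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multidimensional diffusion processes. *Annales de l'Institut Henri Poincaré (B)*, **29**, 119–151.

[9] Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics*, **32**, 2223–2253.

[10] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, **24**, 485–507.

[11] Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scandinavian Journal of Statistics*, **24**, 211–229.

[12] Kusano, S. and Uchida, M. (2026). Model-based clustering of diffusion processes with constant volatility coefficients using high-frequency data. arXiv:2610.37514.

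[13] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

[14] Lifson, S. and Jackson, J. L. (1962). On the self-diffusion of ions in a polyelectrolyte solution. *Journal of Chemical Physics*, **36**, 2410–2414.

[15] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

[16] Ribordy, M. (2026). Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.

[17] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

[18] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, 646–664.
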